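# Universality of Vandermonde Matrix-Type Singularities and the Limits of Rational Blowing-Up

Claude

*Autonomous unpublished manuscript*

**Abstract:** Learning coefficients of three-layered neural networks are computed by simplifying Vandermonde matrix-type singularities with blow-ups along coordinate subspaces, rational blow-ups, and rational changes of variables. We ask whether this process can always be completed, and which varieties a complete resolution must contain. With one input unit, it can be completed with rational strata. With two or more input units, the singularities are universal. Given any variety $Y$ over $\overline{\mathbb Q}$, every resolution has a stratum stably birational to $Y$ once there are enough hidden units. Non-rational strata are unavoidable from ten hidden units on. For sufficiently many hidden units, no finite family of real rational maps, of any degree, brings the Kullback function to monomial form.

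**Keywords:** Vandermonde matrix-type singularity; resolution of singularities; rational blow-up; universality; singular learning machine

## 1. Introduction

Bayesian estimation in a singular model is analyzed on a resolution of singularities of its Kullback function [1]. The resolution yields the learning coefficient, which is used in model selection [2]. Hironaka's theorem [3] guarantees that a resolution exists, but applications need an explicit one.

For three-layered neural networks, the singularities are of Vandermonde matrix type. Their learning coefficients were found for one input unit in [4,5], and upper bounds for general sizes appear in [6–8]. Aoyagi [9] introduced a rational blowing-up method, obtained the exact values for at most four hidden units, and proposed extending the method to the general model.

The steps in [9] are monomial or rational substitutions, so the varieties they produce are rational. This suggests a question:

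*Can these singularities always be resolved in this way? If not, which varieties are forced to appear?*

We show that the answer depends on the number $N$ of input units. For $N=1$, rational varieties suffice. For each $N\ge2$, every variety over $\overline{\mathbb Q}$ is forced to appear, up to stable birational equivalence. We know of no earlier result on unavoidable strata of these singularities.

The closest precedents are Mnëv's universality theorem [10,11] and its applications to graph hypersurfaces [12] and moduli spaces [13]. For finite schemes, universality is known in higher dimensions [14,15]. Those results do not apply to $N=2$, where the Hilbert scheme of points is smooth. We use the relation between arcs and strata due to Ein, Lazarsfeld, and Mustață [16], and the deformations of arcs introduced by Lejeune-Jalabert [17]. The new ingredient is an arc of parameters that encodes a line arrangement which no deformation can destroy.

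Section 2 gives the definitions. Section 3 presents the tools for detecting strata. Section 4 contains the main results, and Section 5 concludes. Appendix A constructs the arc.

## 2. Resolutions and Their Strata

**Definition 1** ([9], with zero true function). Fix $Q\ge1$ and $m\ge0$. Let $W$ be the affine space of dimension $d=H(M+N)$ with coordinates $w=(a_{ki},b_{ij})$, where $k\le M$, $i\le H$, and $j\le N$. Write $b_i=(b_{i1},\dots,b_{iN})$. The ideal $\mathcal J$ is generated by
$$\sum_{i=1}^H a_{ki}\,b_i^I,\qquad 1\le k\le M,\quad |I|\in\{m,m+Q,m+2Q,\dots\}.$$
Let $K$ be the sum of squares of finitely many of these polynomials that generate $\mathcal J$.

For $Q=2$ and $m=1$, this is the singularity of the network $\sum_i a_{ki}\tanh(b_i\cdot z)$ with $N$ input, $H$ hidden, and $M$ output units.

**Definition 2.** A *chart* is a birational morphism $U\to W$ from a smooth complex variety, together with a simple normal crossing divisor $D\subset U$. We require $\mathcal J\mathcal O_U$ to be locally generated by monomials in the equations of the components of $D$. A *stratum* is an irreducible component of an intersection of components of $D$.

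A *resolution* is a finite family of charts such that every valuation of $\mathbb C(W)$ centered in some fixed Zariski neighborhood of the origin has a center on one of the charts.

Every log resolution is a resolution with one chart. Two varieties are *stably birational* if they become birational after multiplication by affine spaces.

Calculations over the real field need not use birational maps, so we also consider the following notion.

**Definition 3.** A *rational monomialization* is a finite family of real rational maps $g:[0,1]^{d'}\to W(\mathbb R)$, without poles on the cube, such that:

1. their images cover a neighborhood of the origin;
2. each $K\circ g$ lies between two positive constant multiples of a sum of monomials.

The maps may be any composites of coordinate blow-ups, rational changes of variables, and the rational blow-ups of [9] with their fractional exponents cleared.

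## 3. Main Theorems

All fields have characteristic zero, and $\operatorname{ord}$ denotes the order in $t$. An *arc* is a point $\gamma\in W(\mathbb K[[t]])$. It has *level* $p$ if every element of $\mathcal J$ has order at least $p$ on it. Put
$$R=\mathbb L[[u,t^{1/e}]],$$
where $\mathbb L\supset\mathbb K$ and $e\ge1$ are arbitrary. For fixed $p$, a *deformation* of $\gamma$ is a point of $W(R)$ of level $p$ that equals $\gamma$ at $u=0$.

A *measure* is a sum $\mu=\sum_i c_i\delta_{b_i}$ with points $b_i$ over $R$ and weights $c_i\in R[1/t]$. It is *integral* if $\mu(f)=\sum_i c_if(b_i)$ lies in $R$ for every polynomial $f$ over $R$.

The first lemma is a form of the localization in Theorem 5 of [9].

**Lemma 1.** *Consider a point of $W(R)$ whose vectors $b_i(0,0)$ have nonzero first coordinates and are pairwise equal or non-proportional. Group the indices into clusters according to $b_i(0,0)$. The point has level $p$ if and only if $t^{-p}\sum_{i\in C}a_{ki}\delta_{b_i}$ is integral for every $k$ and every cluster $C$.*

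**Proof.** Let $\mathcal E\subset R^H$ be the algebra of vectors $(f(b_i))_i$, with $f$ a polynomial. It is finite over the complete local ring $R$, so it contains the indicator vector of each cluster.

The reduction of $\mathcal E$ modulo the maximal ideal of $R$ defines a finite scheme supported at the points $b_i(0,0)$. The monomials of degree $Q$ separate these points and their tangent vectors. By Nakayama's lemma, they generate $\mathcal E$.

The first coordinate is a unit of $\mathcal E$. Multiplying by its $m$-th power shows that the monomials in Definition 1 span $\mathcal E$ over $R$. ∎

**Lemma 2** (cf. [16]). *Let $\gamma$ be an arc of level $p$ whose coordinates are algebraically independent over $\mathbb C$. Assume that the Zariski closure of $\gamma(0)$ contains the origin. For every resolution, there are a stratum $Z$ and a deformation with $e=1$ such that $\operatorname{ord}$ on the deformation induces a valuation of $\mathbb C(W)(t)$ whose residue field is purely transcendental over $\mathbb C(Z)$.*

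**Proof.** Lift $\gamma$ to a chart. Near its center, choose étale coordinates $z_1,\dots,z_d$ such that the components of $D$ through the center are $z_l=0$ for $l\le s$. Let $Z$ be the corresponding stratum. Put $e_l=\operatorname{ord}z_l(\gamma)$ for $l\le s$, and $e_l=0$ for $l>s$.

For indeterminates $\zeta_l$, the equations
$$z_l=z_l(\gamma)+u\zeta_lt^{e_l}$$
define an $R$-point of the chart. Every monomial in $z_1,\dots,z_s$ keeps its order, so this is a deformation.

The residues of the $z_l/t^{e_l}$ are algebraically independent. The induced valuation is therefore monomial at the generic point of $Z\times\{0\}$. Its residue field is $\mathbb C(Z)(z_1/t^{e_1},\dots,z_s/t^{e_s})$. ∎

A *pattern* prescribes which triples among $r$ distinct lines in $\mathbb P^2$ are concurrent. We assume that it contains four lines with no three concurrent. Its *realization space* consists of the arrangements having exactly the prescribed concurrent triples.

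**Theorem 1** (Mnëv [10], in the form of Lafforgue [11]). *For every affine scheme $X$ of finite type over $\mathbb Q$, there is a pattern whose realization space modulo $\mathrm{PGL}_3$ is isomorphic to an open subset of some $X\times\mathbb A^n$ that surjects onto $X$.*

Hence, over any field $\mathbb F$, each component $Y$ of $X_{\mathbb F}$ gives a component of the realization space birational to $Y\times\mathbb A^{n+8}$.

**Theorem 2** (Rigid arcs). *Let $T$ be an irreducible component of a realization space over $\mathbb F$. There is an integer $H_0$, depending only on the number of lines, with the following property.*

*For $N\ge2$, $H\ge H_0$, and all $M,Q,m$, there is a purely transcendental extension $\mathbb K$ of $\mathbb F(T)$, of transcendence degree $d$ over $\mathbb F$. There is also an arc $\gamma$ over $\mathbb K$, of some level $p$, such that:*

1. *The coordinates of $\gamma$, together with $t$, are algebraically independent over $\mathbb F$.*
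2. *At $t=0$, all $a_{ki}$ vanish and $b_1=\dots=b_{H_0}$. The coordinates of $b_{H_0}(0),\dots,b_H(0)$ belong to a system of independent generators of $\mathbb K$ over $\mathbb F(T)$.*
3. *There is a finite set $\Phi\subset\mathbb F(W)(t)$ whose elements take values in $R$ on every deformation of $\gamma$. Their values at $u=t=0$ generate $\mathbb K$.*

The proof is given in Appendix A.

## 4. Main Results

Throughout this section, $M$, $Q$, and $m$ are arbitrary.

### 4.1. One Input Unit

We first record the positive case, which underlies the calculations in [4,5]. The greedy ordering in the proof is that of Leja and of Bhargava [18].

**Theorem 3.** *If $N=1$, then for every $H$ there are a rational monomialization and a resolution whose strata are all rational.*

**Proof.** Consider the functions
$$b_i^m\prod_{l\in S}(b_i^Q-b_l^Q),\qquad S\subset\{1,\dots,H\}\setminus\{i\}.$$
We first make them units times monomials that are totally ordered by divisibility.

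Over $\mathbb R$, fix the signs of the $b_i$ and the order of the $|b_i|$. Use the successive gaps among $0,|b_1|,\dots,|b_H|$ as coordinates. Up to sign, each function is then a polynomial with nonnegative coefficients. A regular toric subdivision gives finitely many monomial maps of cubes with the required property.

Over $\mathbb C$, take the wonderful model [19] of the arrangement $b_i=0$, $b_i^Q=b_l^Q$. It is covered by open subsets of affine space on which the functions are units times monomials. Again apply a regular toric subdivision.

Put $P_j(x)=x^m\prod_{l<j}(x^Q-b_l^Q)$. On each piece, number the hidden units greedily so that $P_j(b_j)$ divides $P_j(b_i)$ for all $i>j$. The unipotent change of variables
$$a'_{kj}=\sum_{i\ge j}a_{ki}\frac{P_j(b_i)}{P_j(b_j)}$$
gives $\mathcal J=\langle P_j(b_j)a'_{kj}\rangle$. All strata are open subsets of coordinate subspaces. Over $\mathbb R$, let $a'$ range over the orthants of a large box. ∎

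### 4.2. Two or More Input Units

**Theorem 4** (Universality). *Let $Y$ be an irreducible variety over $\overline{\mathbb Q}$. There is an integer $H_0(Y)$ such that, for $N\ge2$ and $H\ge H_0(Y)$, every resolution of $\mathcal J$ has a stratum stably birational to $Y$.*

No other stable birational types can be forced, because $\mathcal J$ has a resolution defined over $\mathbb Q$.

**Proof.** By Theorem 1, choose $T$ stably birational to $Y$ over $\mathbb C$. Take $\gamma$ and $\Phi$ from Theorem 2, and then $Z$ and a deformation from Lemma 2. Let $v$ and $v'$ be the valuations of $\mathbb C(W)(t)$ induced by the arc and by the deformation. The residue field of $v$ is $\mathbb K$.

Let $\mathcal A$ be the normalization of $\mathbb C[w,t,\Phi]$. Since $R$ is normal, the deformation embeds $\mathcal A$ in $R$.

The center of $v$ is $\mathfrak p=\mathcal A\cap(u,t)R$. Its residue field has transcendence degree $d$, whereas $\dim\mathcal A=d+1$. Thus $\mathfrak p$ has height one. The center $\mathcal A\cap tR$ of $v'$ is a nonzero prime contained in $\mathfrak p$, so it equals $\mathfrak p$.

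Both valuation rings dominate the discrete valuation ring $\mathcal A_{\mathfrak p}$, and hence coincide with it. Therefore $\mathbb K$ is purely transcendental over both $\mathbb C(T)$ and $\mathbb C(Z)$. ∎

**Theorem 5.** *There is an absolute constant $H_0$ such that no rational monomialization exists when $N\ge2$ and $H\ge H_0$.*

**Proof.** Let $Y$ be the curve $y^2=x^3+1$. Take a pattern for $Y$ and the corresponding $H_0$. Suppose that a rational monomialization exists, and let $\mathbb F\subset\mathbb R$ be generated by the coefficients of its maps.

The field $\mathbb K$ of Theorem 2 is purely transcendental over $\mathbb F(Y)$, so it embeds in $\mathbb R$ over $\mathbb F$. By property 2, we can choose the embedding so that $\gamma(0)$ is interior to the covered neighborhood.

Apply Tarski's transfer principle to the real closed field of real Puiseux series. For one of the maps $g$, we obtain $\gamma=g(z)$ with $z_l\in\mathbb R[[t^{1/e}]]$ and $0\le z_l\le1$.

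Give the $l$-th variable the weight $e_l=\operatorname{ord}z_l\in[0,\infty]$. Since $\operatorname{ord}K(\gamma)\ge2p$, every monomial in Definition 3 has weight at least $2p$.

Let $f$ be a generator of $\mathcal J$, and write $f\circ g=P/P_0$ with $P_0$ nonvanishing on the cube. For all $\sigma\in(0,1)^{d'}$, we then have $P((\sigma_lt^{e_l})_l)=O(t^p)$ as $t\downarrow0$. Thus every monomial of $P$ has weight at least $p$.

It follows that $g(\tilde z)$ is a deformation of $\gamma$, where
$$\tilde z_l=z_l+u\sum_{s\in\frac1e\mathbb Z,\ s\ge e_l}\zeta_{ls}t^s$$
and the $\zeta_{ls}$ are indeterminates. The coefficients of the $\tilde z_l$, as series in $t$, generate a purely transcendental extension $E$ of $\mathbb F$.

Evaluate $\mathbb F[\Phi,t]$ on this deformation and set $t=0$. The image is a subring of $E$ of dimension at most $d$. Setting $u=0$ maps it onto a ring with fraction field $\mathbb K$, which has dimension $d$. This last map is therefore injective.

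We conclude that $\mathbb F(Y)\subset\mathbb K$ embeds in $E$. This is impossible for a curve of genus one. ∎

### 4.3. Ten Hidden Units

The values of $H_0$ above are large, but non-rational strata appear much earlier.

**Theorem 6.** *If $N\ge2$ and $H\ge10$, every resolution has a stratum whose smooth projective models carry a nonzero holomorphic $11$-form. In particular, this stratum is not unirational.*

**Proof.** Let $\Sigma\subset(\mathbb A^2)^{10}$ be the irreducible hypersurface of ten points lying on a cubic. Mark also the third point of the cubic on the chord through the first two points. This defines a translation-invariant rational map $\Sigma\dashrightarrow M_{1,11}$. It is dominant, because $(E,p_1,\dots,p_{11})$ can be embedded by $|p_1+p_2+p_{11}|$.

Ramanujan's cusp form $\Delta$ gives a nonzero holomorphic $11$-form on smooth projective models of $M_{1,11}$; see [20]. It therefore suffices to find a stratum $Z$ such that some $Z\times\mathbb A^s$ dominates $M_{1,11}$.

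At the generic point $(\beta_i)$ of $\Sigma$, there is a nonzero vector $\alpha$, unique up to scale, with
$$\sum_{i=1}^{10}\alpha_if(\beta_i)=0\qquad(\deg f\le3).$$
No proper nonempty subsum of the $\alpha_i$ vanishes. Otherwise, by symmetry, all subsums of that size would vanish, forcing $\alpha=0$.

Scale $\alpha$ by an indeterminate. For $i\le10$, put $a_{1i}=\alpha_i$ and $b_i=b^*+t(\beta_i,0)$, with $b^*$ indeterminate. Let all other $a_{ki}$ be zero and all other $b_i$ be indeterminate. Finally, add $t^4$ times a new indeterminate to each coordinate. This arc has level $4$ and satisfies the assumptions of Lemma 2.

Apply Lemma 1 to the deformation from Lemma 2. At $t=0$, the measure $\sum_{i\le10}a_{1i}\delta_{b_i}$ vanishes, while its proper subsums remain nonzero. Hence its ten points coincide.

The first two coordinates of $(b_i-b_1)/t$ therefore have residues $\beta_i'\in\mathbb L[[u]]^2$. Integrality gives $\sum_i a_{1i}(u,0)f(\beta_i')=0$ for $\deg f\le3$, so $(\beta_i')\in\Sigma$. At $u=0$, this configuration is generic up to translation. Thus the residue field in Lemma 2 contains $\mathbb C(M_{1,11})$. ∎

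## 5. Conclusions

We determined the stable birational types that are unavoidable in resolutions of Vandermonde matrix-type singularities as $H$ grows. For one input unit, only the rational type is unavoidable. For two or more, every type defined over $\overline{\mathbb Q}$ is unavoidable, even with a single output unit. Moreover, rational substitutions cannot give a complete monomialization of the general model.

The strata constructed here need not carry the largest pole of the zeta function. The learning coefficient may therefore still have a simple formula, obtainable from estimates or partial resolutions. We do not know whether the bound of ten in Theorem 6 is optimal.

## Appendix A

We prove Theorem 2. We first construct a planar measure supported near a conic and $r$ lines. The weights near the multiple points of the arrangement force the lines to remain concurrent. The conic prevents the groups of points from drifting apart.

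### A.1. The Data

For $0\le j\le r$, put $n_j=4^{r+2-j}r$. Then $n_l+4r\le n_j/3$ whenever $l>j$. Define
$$\mathcal F_0=\{1,x,\dots,x^{n_0},y,\dots,y^{n_0-1}\},\qquad \mathcal F_j=\{1,x,\dots,x^{n_j}\}\quad(j\ge1).$$
The span of each set is invariant under translation. Let $H_0=\sum_j|\mathcal F_j|$, and divide $\{1,\dots,H_0\}$ into consecutive blocks $G_0,\dots,G_r$ with $|G_j|=|\mathcal F_j|$. We have
$$2\sum_{f\in\mathcal F_j}\deg f=n_j|G_j|.\tag{A1}$$

Put $d_0=2$ and $d_j=1$ for $j\ge1$. Consider
$$F_j=x^{d_j-1}y+\sum_{f\in\mathcal F_j}t^{\max(d_j-\deg f,\,0)}\theta_{jf}f,\qquad \tilde F_j(\beta)=t^{-d_j}F_j(t\beta),$$
where $\beta=(\xi,\eta)$. Let $\phi_j$ be the value of $\tilde F_j$ at $t=0$, and let $C_j=\{\phi_j=0\}$. Thus $C_0$ is a conic and $C_1,\dots,C_r$ are lines.

Since $T$ is invariant under $\mathrm{PGL}_3$, we may replace it by its dense open subset of non-vertical, pairwise non-parallel affine lines. We view this subset in $\mathbb A^{2r}$, with coordinates $\vartheta=(\theta_{j1},\theta_{jx})_{j\ge1}$. Choose the following data.

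- **The lines.** Let $\bar\vartheta$ be the generic point of $T$. Choose $2r-\dim T$ polynomials $q_l$ that vanish on $T$ and have independent differentials at $\bar\vartheta$. Put $\vartheta=\bar\vartheta+t\vartheta'$, where the $dq_l(\vartheta')$ are new indeterminates and $\vartheta'$ is linear in them.
- **The other coefficients.** Put $\theta_{01}=0$, and let the remaining $\theta_{jf}$ be indeterminates. Take further indeterminates $\rho_{jf}$ for $f\in\mathcal F_j$.
- **Points on the conic.** Put $\bar\beta_1=0$. For each other $i\in G_0$, let $\bar\beta_i$ be the second intersection of $C_0$ with a line through $0$ of indeterminate slope.
- **Points on the lines.** Each point lying on at least three lines is taken as $\bar\beta_i$ for one $i\in G_j$, where $C_j$ is the last line through it. Call these indices *special*. For the other $i\in G_j$, take $\bar\beta_i\in C_j$ with indeterminate abscissa.
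- **The abscissas.** Write $\bar\beta_i=(\bar\xi_i,\bar\eta_i)$. For special $i$, put $\xi_i=\bar\xi_i+t\xi_i'$ with $\xi_i'$ indeterminate. Otherwise put $\xi_i=\bar\xi_i$.

These data generate a purely transcendental extension $\mathbb K_0$ of $\mathbb F(T)$, of transcendence degree $3H_0-2$ over $\mathbb F$. Write $\mathcal O=\mathbb K_0[[t]]$.

For $i\in G_l$ and $j<l$, put $\varepsilon_{ji}=2$ if $j=0$ or $\bar\beta_i\in C_j$, and $\varepsilon_{ji}=1$ otherwise.

The matrix $(f(\bar\beta_i))_{i\in G_j,\,f\in\mathcal F_j}$ is invertible. It remains so after deleting the column $x^{n_j}$ and any one row. For lines, this is the Vandermonde determinant. For the conic, specialize to a translate of $\xi\eta=1$, where the monomials become consecutive powers of $\xi$.

### A.2. Construction of the Measure

Starting from $\nu_{r+1}=0$, we construct integral measures $\nu_r,\dots,\nu_0$ over $\mathcal O$. The measure $\nu_j$ is supported at points $b_i=t\beta_i$, for $i\in G_j\cup\dots\cup G_r$, with $\beta_i=(\xi_i,\eta_i)\equiv\bar\beta_i$ modulo $t$. It satisfies $\nu_j(f)=\rho_{jf}$ and
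$$\nu_j(F_jf)=0\quad(f\in\mathcal F_j),\qquad \nu_{j+1}=(F_j^2\nu_j)\big|_{G_{j+1}\cup\dots\cup G_r}.\tag{A2}$$
For $i\in G_j$, its weight has order $-n_j$, and
$$\operatorname{ord}\tilde F_j(\beta_i)\ge2n_j/3,\qquad \operatorname{ord}F_l(b_i)=\varepsilon_{li}\quad(l<j).\tag{A3}$$

Given $\nu_{j+1}$, put $\nu'=F_j^{-2}\nu_{j+1}$. Its weights on $G_l$ have order at least $-n_l-4r\ge-n_j/3$. We seek
$$\nu_j=\nu'+t^{-n_j}\sum_{i\in G_j}\alpha_i\delta_{t\beta_i}.$$
The required equations for the unknowns $(\alpha_i,\eta_i)_{i\in G_j}$ are
$$\sum_i\alpha_if(\beta_i)=t^{n_j-\deg f}\rho_{jf}+O(t^{2n_j/3}),\qquad \sum_i\alpha_i\tilde F_j(\beta_i)f(\beta_i)=O(t^{2n_j/3}).$$
The error terms are fixed series coming from $\nu'$.

Modulo $t$, these equations have a solution with $\eta_i=\bar\eta_i$ and all $\bar\alpha_i\ne0$, by the statement about minors. The Jacobian there is block triangular, with invertible blocks
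$$\bigl(f(\bar\beta_i)\bigr),\qquad\bigl(\bar\alpha_i\,\partial_\eta\phi_j(\bar\beta_i)\,f(\bar\beta_i)\bigr).$$
Hensel's lemma gives a solution over $\mathcal O$. The second set of equations gives the first part of (A3).

The second part of (A3) is clear when $\bar\beta_i\notin C_l$. Otherwise $i$ is special. The coefficient of $t$ in $\tilde F_l(\beta_i)$ is then a nonzero difference of slopes times $\xi_i'$, plus terms involving none of the $\xi'$. Hence it is nonzero.

It remains to check integrality. The measure $\nu_j$ takes values in $\mathcal O$ on $(x,y)^{n_j}$. Modulo this ideal, $\mathcal O[x,y]$ is spanned by $\mathcal F_j$ and the multiples of $F_j$. This is clear for lines. For $j=0$, it follows from Nakayama's lemma, because $x^s$ and $y^s$ span the forms of degree $s$ modulo a generic quadratic form.

Applying this twice, it suffices to test $\nu_j$ on $\mathcal F_j$, on $F_j\mathcal F_j$, and on the multiples of $F_j^2$. The first two tests hold by construction. The third holds because $F_j^2\nu_j-\nu_{j+1}$ has weights of positive order.

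We put $\mu=\nu_0=\sum_i c_i\delta_{b_i}$.

### A.3. Two Gram Determinants

Let $\Gamma_j=(\nu_j(ff'))_{f,f'\in\mathcal F_j}$. For every $i$ in the support of $\nu_j$, write its weight as $t^{-n_j}\alpha_i$. By (A1) and the Cauchy–Binet formula,
$$\det\Gamma_j=\sum_{|S|=|G_j|}\Bigl(\prod_{i\in S}\alpha_i\Bigr)\Bigl[\det\bigl(f(\beta_i)\bigr)_{i\in S,\,f\in\mathcal F_j}\Bigr]^2.\tag{A4}$$
Only $S=G_j$ contributes modulo $t$, so $\det\Gamma_j$ is a unit. Consequently, (A2) recovers $F_0,\nu_1,F_1,\dots$ as rational functions of the weights and points of $\mu$.

Put $\Pi_j=F_0\cdots F_{j-1}$, and let $\mathcal G$ consist of the $H_0$ polynomials $\Pi_jf$ with $f\in\mathcal F_j$. We claim that
$$\det\bigl(\mu(gg')\bigr)_{g,g'\in\mathcal G}=\Bigl(\prod_i c_i\Bigr)\bigl[\det(g(b_i))\bigr]^2\quad\text{is a unit.}\tag{A5}$$

In the matrix $(g(b_i))$, divide row $i\in G_l$ by $\Pi_l(b_i)$, and divide column $\Pi_jf$ by $t^{\deg f}$. The diagonal blocks become invertible. Block $(l,j)$ has order at least $-2(l-j)$ if $j<l$, and at least $2n_l/3>3r$ if $j>l$.

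Multiplying each block $(l,j)$ by $t^{3(l-j)}$ preserves the determinant and makes the matrix block diagonal modulo $t$. Since $\operatorname{ord}(c_i\Pi_l(b_i)^2)=-n_l$ for $i\in G_l$, the claim follows from (A1).

By (A3), $\operatorname{ord}\beta_1\ge2n_0/3$. From now on, we center the coordinates at $b_1$. This changes the $\beta_i$, $\theta_{jf}$, and $\nu_j(f)$ only by multiples of $t^2$.

### A.4. Rigidity

**Lemma A1.** *Let an integral planar measure over $R$ specialize to $\mu$ at $u=0$. Translate it so that $b_1=0$, and define $F_j$ and $\nu_j$ by (A2). Then:*

1. *All $\beta_i=b_i/t$ lie in $R^2$.*
2. *The $\nu_j$ are integral, and all $\theta_{jf}$ lie in $R$.*
3. *For $i\in G_j$, we have $\phi_j(\beta_i|_{t=0})=0$, and $F_l(b_i)\in t^{\varepsilon_{li}}R^\times$ for $l<j$.*

**Proof.** Keep the polynomials $\mathcal G$ fixed. The determinant (A5) lies in $R$ and remains a unit. Hence each $c_i$ is a power of $t$ times a unit of $R$, and keeps its order.

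*Step 1: Assertion 1 implies assertions 2 and 3.*

We use induction on $j$. Suppose that $\nu_j$ is integral and that $F_0,\dots,F_{j-1}$ have coefficients in $R$. Then $\det\Gamma_j$ is a unit, so $F_j\in R[x,y]$.

In (A4), we have $\alpha_i=t^{n_j}c_i\Pi_j(b_i)^2$. On $G_j$, specialization to $u=0$ gives $\operatorname{ord}\alpha_i\le0$. On the later blocks, $\operatorname{ord}\alpha_i\ge2n_j/3$. Moreover, the evaluation determinant for $S=G_j$ is a unit. That term therefore has strictly smallest order.

It follows that $\sum_{i\in G_j}\operatorname{ord}\alpha_i=0$, so each of these $\alpha_i$ is a unit of $R$. Thus $F_l(b_i)\in t^{\varepsilon_{li}}R^\times$ for $l<j$. Modulo terms of positive order, we also obtain
$$\det\Gamma_j\equiv\Bigl[\det\bigl(f(\beta_i)\bigr)_{i\in G_j}\Bigr]^2\prod_{i\in G_j}t^{n_j}c_i\Pi_j(b_i)^2.\tag{A6}$$

The equations $\nu_j(F_jf)=0$ now give $\operatorname{ord}F_j(b_i)\ge2n_j/3$ on $G_j$. Interpolation at the points $\beta_i$, $i\in G_j$, shows that $F_j(t\beta)$ is divisible by $t^{d_j}$. Hence $\theta_{jf}\in R$, and $\phi_j$ vanishes at the residues of these points.

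Finally, the weights deleted in (A2) have positive order, so $\nu_{j+1}$ is integral.

*Step 2: Proof of assertion 1.*

Suppose that it fails. Among the monomials $u^at^s$ with $s<1$ that occur in the $b_i$, let $\kappa>0$ be the largest value of $(1-s)/a$. Substitute $u=\omega t^\kappa$. The resulting deformation in $\omega$ satisfies assertion 1. The residues $\bar\beta_i(\omega)$ are polynomials, and at least one is nonconstant. We show that they are all constant.

For a suitable $e'$, the substitution maps $R$ into the local ring
$$R'=\mathbb L+t^{1/e'}\mathbb L[\omega][[t^{1/e'}]].$$
Run the induction of Step 1 for the new deformation. It inverts only units of $R'$ and deletes only weights of positive order. Therefore all moments of the $\nu_j$ and all coefficients of the $F_j$ lie in $R'$. In particular, the homogeneous part of $\phi_j$ of degree $d_j$ is independent of $\omega$.

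Take the coefficient of the lowest power of $t$ in each factor of (A6). These are polynomials in $\omega$ whose product is a nonzero constant, so each is constant. We obtain two facts:

- $\bar\xi_i-\bar\xi_{i'}$ is constant for $i,i'\in G_j$ and $j\ge1$;
- $\phi_l(\bar\beta_i)$ is constant for $i\in G_j$ and $l\le j$.

The slopes of the lines are constant. Thus each block $G_j$ with $j\ge1$ moves by a translation $\tau_j(\omega)$, with $\tau_j(0)=0$. Applying the second fact to $\phi_1$ and $\phi_2$ gives $\tau_2=\dots=\tau_r$. Call this translation $\tau$.

Let $\phi_0^*$ be the value of $\phi_0$ at $\omega=0$. The function $\phi_0(\beta+\tau)-\phi_0^*(\beta)$ is affine in $\beta$. It vanishes at the initial points of $G_2\cup G_3$, which are not collinear. Hence it vanishes identically.

The second fact for $\phi_1$ shows that $\tau_1-\tau$ is parallel to $C_1$. For $\phi_0$, it shows that $\phi_0^*(\bar\beta_i(0)+\tau_1-\tau)$ is constant for $i\in G_1$. Since $\phi_0^*$ is nonconstant on the initial line $C_1$, we get $\tau_1=\tau$.

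For $i\in G_0$, the polynomial map $\bar\beta_i-\tau$ takes values in the conic $\phi_0^*=0$. This conic is smooth and has two points at infinity, so the map is constant. Finally, $\bar\beta_1=0$ gives $\tau=0$. All $\bar\beta_i$ are therefore constant, a contradiction. ∎

By assertion 3, the lines $\phi_j=0$ over $\mathbb L[[u]]$ retain every prescribed concurrence. They define a point of the realization space that specializes to the generic point of the component $T$. This point must lie in $T$, and hence
$$q_l(\vartheta)\in t^{1/e}R.\tag{A7}$$

We need divisibility by $t$ itself. Put $R_1=R/tR$. For special $i\in G_j$, and every line $C_l$ through $\bar\beta_i$, the proof above gives $\tilde F_l(\beta_i)\in tR$. The terms of degree at least two in $\tilde F_l$ are also divisible by $t$. Thus $\vartheta$ defines an $R_1$-point of the realization *scheme*, centered at the generic point of $T$.

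We may assume that this scheme is reduced at that point. Indeed, apply Theorem 1 to a smooth dense open subset $X$ of the reduced realization space modulo $\mathrm{PGL}_3$. The new realization scheme is smooth, and it has a component whose function field is purely transcendental over $\mathbb F(T)$. Proving Theorem 2 for this component proves it for $T$. There are finitely many patterns on $r$ lines, so $H_0$ still depends only on $r$.

With this choice made at the outset, the local ring at the generic point of $T$ is a field. Therefore (A7) improves to
$$q_l(\vartheta)\in tR.\tag{A8}$$

### A.5. Completion of the Proof

Adjoin further indeterminates to $\mathbb K_0$ as follows. By (A5), the values $(\mu(hg))_{g\in\mathcal G}$ can be prescribed freely by a polynomial $h$ in the integral span of $\mathcal G$. Choose such polynomials $z_3,\dots,z_N$ and $h_2,\dots,h_M$ so that all these values are new indeterminates. Put $h_1=1$, and take an indeterminate point $b^*\in\mathbb A^2$.

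Let $p=n_0+1$. For $i\le H_0$, define the $i$-th hidden unit of $\gamma$ by
$$a_{ki}=t^pc_ih_k(t\beta_i),\qquad b_i=\bigl(b^*+t\beta_i,\ z_3(t\beta_i),\dots,z_N(t\beta_i)\bigr).$$
For $i>H_0$, let $a_{ki}/t^p$ and $b_{ij}$ be indeterminates.

The resulting field $\mathbb K$ has transcendence degree $d$. By Lemma 1, $\gamma$ has level $p$. The residue of $z_l(0)$ is a nonzero linear form in the indeterminates that define $z_l$, so property 2 holds.

For a point of $W$, put $\mu_k=t^{-p}\sum_{i\le H_0}a_{ki}\delta_{b_i}$. Project $\mu_1$ to the first two coordinates and center it at its first point. Then (A2) defines all the preceding quantities as rational functions of $(w,t)$. Let $\Phi$ consist of:

- the coordinates of the original $b_1$ and of all $\beta_i$;
- the functions $\theta_{jf}$, $\nu_j(f)$, $t^{-\varepsilon_{ji}}F_j(t\beta_i)$, and $q_l(\vartheta)/t$;
- the functions $\mu_k(g)$ and $\mu_1(x_lg)$, for $g\in\mathcal G$, $k\ge2$, and the coordinates $x_l$ with $l\ge3$;
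- the functions $a_{ki}/t^p$ and $b_{ij}$ for $i>H_0$.

By Lemma 1, Lemma A1, and (A8), these functions take values in $R$ on every deformation. By construction, their residues on $\gamma$ generate $\mathbb K$. This proves property 3.

Finally, $\mathbb F(\gamma,t)$ has a nontrivial valuation with residue field $\mathbb K$. Its transcendence degree is therefore $d+1$, which proves property 1. ∎
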